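# When Does a Larger Batch-Size Increase the Error of Stochastic Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes that grow the batch-size presume that more samples per iteration give a smaller error. The usual upper bounds have this property. We ask whether the error itself has it, on a fixed smooth and strongly convex problem with additive noise. It does not. Multiplying the batch-size by $m$ can multiply the limiting expected sub-optimality by a factor of order $\sqrt\kappa/m$, where $\kappa$ is the condition number, and this order is the worst possible. The cause is non-Gaussian noise. For $2\le m\le\sqrt\kappa/8$, the worst factor is of order $1+\delta\sqrt\kappa/m$, where $\delta\in[0,2]$ measures how much the shape of the batch noise changes with the number of samples. For Gaussian noise with any covariance, the factor is at most $(1-\alpha L/2)^{-2}$ at step-size $\alpha\le1/L$, regardless of dimension and conditioning. Even then, the error accumulated along the run can grow by a factor of order $m$, and by no more. As an application, the faster-growing variant of the two scale adaptive scheme of Gao, Koppel and Ribeiro can have $\Omega(\sqrt\kappa)$ times the error of the slower one at the same iteration.

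**Index Terms.** Stochastic gradient descent, batch-size, monotonicity, coupling, Gaussian approximation.

## I. Introduction

Enlarging the mini-batch is a standard way to improve the accuracy of stochastic gradient descent (SGD) without shortening its steps [1]–[4]. The two scale adaptive (TSA) scheme of Gao, Koppel and Ribeiro [1] keeps the step-size at $1/L$ and enlarges the batch whenever the transient part of an error bound reaches its noise part. Its "prior" variant does so earlier than its "post" variant. The proofs of Theorems 1 and 4 of [1] analyze the post variant, and then infer that the prior variant converges faster because its batches are larger. The bounds in [1] are indeed monotone in the batch-size. We ask about the iterates: *on one and the same problem, how much worse can a larger batch be?*

Worst-case analysis does not address this question. Last-iterate bounds [5], including the recent exact ones [6], [7], maximize over problems separately for each choice of parameters. They leave open how two choices compare on a given problem.

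Such comparisons are known under additional structure. For quadratic costs with additive noise, the error is an affine function of the reciprocal batch-sizes with nonnegative coefficients. Qian and Klabjan [8] prove that the variance of the gradient estimator decreases with the batch-size in linear regression. Dieuleveut, Durmus and Bach [9] expand stationary moments for small step-sizes, with remainders that depend on higher derivatives. In the diffusion model of SGD [10] with isotropic noise, the stationary law is a Gibbs measure, whose mean cost increases with the temperature. That argument is lost for anisotropic noise, and non-reversible systems can respond to temperature in the opposite direction [11]. Non-monotonicity in the size of the data set is known for empirical risk minimizers [12]. We know of no sharp comparison between batch-sizes for general smooth convex costs.

This paper gives one. Section II states the setting. Section III develops a coupling that matches one small-batch step with $m$ large-batch steps. Section IV constructs problems on which larger batches hurt. Section V derives the matching bounds of Table I and applies them to TSA, and Section VI concludes.

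**Table I.** Worst-case factor by which the error changes when the batch-size is multiplied by $m$. The first three rows concern $2\le m\le\sqrt\kappa/8$ and $\kappa$ above an absolute constant.

| Error | Additive noise | Worst factor | Result |
|---|---|---|---|
| Limiting | Arbitrary | $\Theta(\sqrt\kappa/m)$ | Theorem 1 |
| Limiting | Shape index at most $\delta$ | $\Theta(1+\delta\sqrt\kappa/m)$ | Theorem 2 |
| Limiting | Gaussian | $\Theta(1)$, at most $(1-\alpha L/2)^{-2}$ | Theorem 2 |
| Cumulative | Gaussian | $\Theta(m)$ | Theorem 3 |

## II. Problem Formulation

We minimize $F(x)=\mathbb E[f(x,\xi)]$ over $x\in\mathbb R^p$, with the Euclidean norm.

**Assumption 1.** $F$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$. We normalize $F(x^*)=0$, so that $F$ is the sub-optimality.

**Assumption 2.** The noise is additive: $f(x,\xi)=F(x)+\langle\xi,x\rangle$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=w\in(0,\infty)$.

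**Assumption 3.** $F$ is $\ell$-strongly convex. We write $\kappa=L/\ell$.

These conditions imply those of [1]. Assumption 2 isolates the effect of the batch-size, since no run can benefit from reaching a region with less noise. It also makes every sample cost as smooth and as convex as $F$.

From a deterministic $x_0$, SGD with step-sizes $\alpha_k\in(0,1/L]$ and batch-sizes $n_k$ performs
$$x_{k+1}=x_k-\alpha_k\nabla F(x_k)-\frac{\alpha_k}{n_k}\sum_{j=1}^{n_k}\xi_{k,j},\tag{1}$$
where the $\xi_{k,j}$ are independent copies of $\xi$. For constant parameters $(\alpha,n)$, define the limiting and cumulative errors
$$\mathcal E(\alpha,n)=\lim_{k\to\infty}\mathbb EF(x_k),\qquad \mathcal C_K(\alpha,n)=\sum_{k=1}^K\mathbb EF(x_k).$$

Let $Z_n=n^{-1/2}(\xi_1+\dots+\xi_n)$. For an integer $m\ge2$, define the *shape index*
$$\delta=\delta(n,m)=\frac1w\,W_2^2\big(Z_n,Z_{m^2n}\big),\tag{2}$$
where $W_2^2$ is the least mean squared distance over all couplings of the two laws. The independent coupling gives $\delta\le2$. Gaussian noise, with any covariance, gives $\delta=0$.

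## III. Comparing Batch-Sizes in Convex Problems

We first locate the limiting error of a single run. Its existence and the upper estimate below are standard; see, e.g., [9] for the contraction argument.

**Proposition 1.** *Under Assumptions 1–3, $\mathcal E(\alpha,n)$ exists and does not depend on $x_0$. Moreover,*
$$\frac{\alpha w}{4\sqrt\kappa\,n}\le\mathcal E(\alpha,n)\le\frac{\alpha w}{2n},\tag{3}$$
$$\Big|\sqrt{\mathbb EF(x_k)}-\sqrt{\mathcal E(\alpha,n)}\Big|\le\sqrt{\frac L2}\,(1-\alpha\ell)^k\Big(\|x_0-x^*\|+\sqrt{\frac{\alpha w}{n\ell}}\Big).\tag{4}$$

*Proof.* See Appendix A.

The two sides of (3) differ by a factor $2\sqrt\kappa$. The question is whether one change of batch-size can move the error from the bottom of this range to the top.

### A. Coupling by Accumulated Variance

The idea is simplest in continuous time. Let $X$ and $Y$ have the same starting point and the same driving path $W$, with
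$$dX=-m\nabla F(X)\,dt+dW,\qquad dY=-\nabla F(Y)\,dt+dW.$$
The noise cancels in $X-Y$, and convexity gives
$$\frac{d}{dt}\|X-Y\|^2\le-2(m-1)\big(F(X)-F(Y)\big).$$
Hence $\int_0^tF(X)\le\int_0^tF(Y)$ on every path. If $W$ is a Brownian motion with any covariance, then $X$ is the diffusion with $m$ times less noise variance, run $m$ times faster. This suggests aligning two runs by the variance they have received.

Fix $\alpha$, and write
$$T(x)=x-\alpha\nabla F(x),\qquad\theta=1-\alpha L/2\in[1/2,1).$$
Let $y_{i+1}=T(y_i)+\eta_i'$ use batch-size $n$, and let $x_{k+1}=T(x_k)+\eta_k$ use batch-size $mn$, with $x_0=y_0$. The increment $\eta_i'$ has the law of $-\alpha Z_n/\sqrt n$. The sum $\eta_{im}+\dots+\eta_{im+m-1}$ has the law of $-\alpha Z_{m^2n}/\sqrt n$.

We draw the independent increments $\eta_k$ first. We then draw each $\eta_i'$ conditionally on the corresponding sum, using an optimal coupling in (2), independently for different $i$. Both runs have their correct laws, and
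$$\mathbb E\|\eta_{im}+\dots+\eta_{im+m-1}-\eta_i'\|^2=\alpha^2\delta w/n.\tag{5}$$

**Proposition 2.** *Under Assumptions 1–2, for all integers $m\ge2$ and $K\ge1$,*
$$\sum_{\substack{0<k<mK\\ m\nmid k}}\mathbb EF(x_k)+\frac1L\sum_{i=0}^{K-1}\mathbb E\|\nabla F(x_{im})-\nabla F(y_i)\|^2\le\frac{m-1}{\theta^2}\,\mathcal C_K(\alpha,n)+\frac{K\alpha\delta w}{2\theta n}.\tag{6}$$

*Proof.* See Appendix B.

Couplings with common noise are standard [9], and Wasserstein central limit theorems are used in [13] to compare SGD with a diffusion. One-step inequalities with unequal weights on two function values, such as (12) below, appear in [14]. Here the two runs move at different speeds, which is what yields a comparison of their costs with no dependence on $\ell$ or $p$.

## IV. Problems on Which Larger Batches Hurt

Multiplying $f$ by a constant and dividing the step-sizes by it leaves the iterates unchanged. We therefore take $L=1$ in all constructions. We do not optimize numerical constants. Let
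$$N=\sqrt\kappa\ge2000,\qquad \ell=N^{-2},\qquad 2\le m\le N/8,\qquad\lambda=\frac1{8mN},\qquad R^2=\nu N,$$
where $\nu>0$ sets the scale of the noise and $m$ need not be an integer. Consider
$$F(x)=\frac\ell2\|x\|^2+\frac14(\|x\|-R)_+^2+S(x).\tag{7}$$
We call $S$ *admissible* if it is convex with $\lambda$-Lipschitz gradient, $S(0)=0$, and $\partial_iS(x)=\lambda_i(x)x_i$ with $0\le\lambda_i(x)\le\lambda$. Then $F$ satisfies Assumptions 1 and 3 with $x^*=0$, and
$$\partial_iF(x)=\big(\ell+h(x)+\lambda_i(x)\big)x_i,\qquad h(x)=\tfrac12\big(1-R/\|x\|\big)_+,\quad h(0)=0.\tag{8}$$

### A. Motion Near a Sphere

In high dimension, fresh noise is almost orthogonal to the iterate. We call $(x_k)$ an *orthogonal trajectory with levels* $\mu_k$ if, for step-sizes $\alpha_k\in(0,1]$,
$$x_{k+1}=x_k-\alpha_k\nabla F(x_k)+\eta_k,\qquad\eta_k\perp x_k-\alpha_k\nabla F(x_k),\qquad\|\eta_k\|^2=\alpha_k\nu\mu_k.$$
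When $w=\nu^2$, the noise variance in (1) corresponds to $\mu_k=\alpha_k\nu/n_k$.

**Proposition 3.** *Let $S$ be admissible. Consider an orthogonal trajectory with $\|x_0\|\le R$ and $1/m\le\mu_k\le\bar\mu\le2$.*

1. *For every $k$, we have $\|x_k\|\le R(1+\bar\mu/N)$, $h(x_k)\le\bar\mu/(2N)$, and $F(x_k)-S(x_k)\le2\nu/N$.*
2. *For $k_0\le k$,*
$$\sum_{j=k_0}^{k-1}\alpha_jh(x_j)\ge\frac1{5N}\sum_{j=k_0}^{k-1}\alpha_j\mu_j-\frac12.$$
3. *If $\sum_{j=k_0}^{k-1}\alpha_j\ge10mN$, then $\|x_k\|\ge R$.*

*Proof.* See Appendix C.

Thus all these noise levels bring the iterate to almost the same radius. At level $1$, the first two terms of (7) contribute only the order of the lower bound in (3).

### B. A Cost That Detects the Batch-Size

Let $\xi$ be uniform on the $2p$ vectors $\pm\nu e_i$, where $e_i$ are the coordinate vectors. A batch that draws distinct coordinates creates entries of magnitude $\mu_k$. A larger batch therefore reaches the sphere with more entries, each of them smaller. A convex function can penalize this spreading. Take
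$$\psi(x)=\sum_{i=1}^p\Big[x_i^2-\big(|x_i|-\tfrac12\big)_+^2\Big],\qquad S(x)=\frac\lambda2\Big(\sqrt{\psi(x)}-r\Big)_+^2,\qquad r=(1-2^{-9})R.\tag{9}$$
The function $\psi$ is a sum of Huber functions. It equals $\|x\|^2$ when every entry has magnitude at most $1/2$, and is smaller otherwise.

**Proposition 4.** *The function $S$ in (9) is admissible. Run (1) on this problem from $x_0=0$. Fix $0\le k_0\le k$ and a schedule, all independent of $p$, such that the levels $\mu_j=\alpha_j\nu/n_j$ lie in $[1,2]$ for $j<k_0$ and in $[1/m,1/2]$ for $k_0\le j<k$.*

1. *If $k_0=k$, then $\limsup_{p\to\infty}\mathbb EF(x_k)\le2\nu/N$.*
2. *If $\sum_{j=k_0}^{k-1}\alpha_j\ge10mN$, then $\liminf_{p\to\infty}\mathbb EF(x_k)\ge2^{-22}\nu/m$.*

*Proof.* See Appendix D.

## V. Performance Analysis

Below, $c>0$ is an absolute constant and $\kappa_0=4\cdot10^6$. Every problem in a lower bound is finite-dimensional, with a dimension that depends on the stated parameters.

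### A. Limiting Error

The first result covers both ways of reducing the noise considered in [1]: enlarging the batch and shortening the step.

**Theorem 1.** *Let $\alpha,\alpha'\in(0,1/L]$, and let the batch-sizes $n,n'$ satisfy $\alpha'/n'=\alpha/(mn)$. Under Assumptions 1–3,*
$$\frac{\mathcal E(\alpha',n')}{\mathcal E(\alpha,n)}\le\frac{2\sqrt\kappa}{m}.$$
*If $\kappa\ge\kappa_0$ and $2\le m\le\sqrt\kappa/8$, there is a problem satisfying these assumptions, with $\xi$ uniform on a finite set, for which the ratio is at least $c\sqrt\kappa/m$.*

*Proof.* See Appendix E.

Doubling the batch, or halving the step, can therefore raise the error by an unbounded factor on an empirical risk with smooth, strongly convex summands. The growth factor needed to guarantee an improvement is of order $\sqrt\kappa$. For large $\kappa$, the proof gives one problem on which *every* batch-size between $2n$ and $c\sqrt\kappa\,n$ has at least twice the limiting error of batch-size $n$.

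The deterioration is fast enough to occur within one stage of TSA. With the doubling rule, stage $t=0,1,\dots$ of TSA uses $\alpha=1/L$ and batch-size $2^tn_0$. Put $D=F(x_0)$. The prior variant ends this stage at the last iteration $k$ for which
$$(1-1/\kappa)^kD\ge\frac{w}{2^{t+1}n_0\ell}.\tag{10}$$
The post variant multiplies the left side by $2^t$ [1, Sec. III]. Hence the prior variant never has the smaller batch.

**Corollary 1.** *For every $\kappa\ge\kappa_0$ and $n_0\ge1$, there are a problem satisfying Assumptions 1–3, a starting point and an iteration $k$ such that*
$$\mathbb EF(x_k^{\rm prior})\ge c\sqrt\kappa\;\mathbb EF(x_k^{\rm post}).$$

*Proof.* See Appendix F.

**Remark 1.** Corollary 1 does not affect the convergence in mean of convex TSA, which follows from its monotone upper bound. It shows that the ordering of the two bounds need not be the ordering of the two errors.

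We next identify the property of the noise that permits this behavior.

**Theorem 2.** *Let $\alpha\in(0,1/L]$, and let $n\ge1$ and $m\ge2$ be integers. Under Assumptions 1–3,*
$$\frac{\mathcal E(\alpha,mn)}{\mathcal E(\alpha,n)}\le\frac1{(1-\alpha L/2)^2}+\frac{8\,\delta(n,m)\sqrt\kappa}{m}.$$
*Conversely, if $\kappa\ge\kappa_0$, $m\le\sqrt\kappa/8$ and $\delta_0\in[0,2]$, there is such a problem with $\delta(n,m)\le\delta_0$ for which the ratio is at least $c(1+\delta_0\sqrt\kappa/m)$.*

*Proof.* See Appendix G.

For Gaussian noise the ratio is at most $4$, and at most $1+O(\alpha L)$ for small steps, uniformly over costs, covariances and dimensions. The lower bound of Theorem 1, in contrast, holds for every step-size. Replacing the noise by a Gaussian with the same covariance can thus remove the entire factor $\sqrt\kappa$, however small the step is.

**Remark 2.** For bounded noise, the second term becomes small once the batch is large relative to the dimension. If $\xi$ is centered and $\|\xi\|\le B$, then [15, Theorem 1] gives
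$$W_2^2(Z_n,G)\le B^2p\,(32+2\log_2n)/n,$$
where $G$ is the centered Gaussian with the covariance of $\xi$. This bound decreases in $n$, so the triangle inequality yields $\delta(n,m)\le8B^2p(16+\log_2n)/(wn)$. Theorem 2 then bounds the ratio by $5$ whenever $n/(16+\log_2n)\ge32B^2p\sqrt\kappa/w$.

### B. Cumulative Error

Proposition 2 allows the large-batch run $m$ times as many iterations. This slowdown does occur, even with Gaussian noise.

**Theorem 3.** *Let $\alpha\in(0,1/L]$, and let $n\ge1$ and $m\ge2$ be integers. Under Assumptions 1–2 with Gaussian $\xi$, for every common starting point and every $K\ge1$,*
$$\mathcal C_K(\alpha,mn)\le\mathcal C_{mK-1}(\alpha,mn)\le8m\,\mathcal C_K(\alpha,n).$$
*Conversely, there are a strongly convex problem with Gaussian noise, a starting point and a horizon $K$ for which*
$$\mathcal C_K(\alpha,mn)\ge cm\,\mathcal C_K(\alpha,n).$$

*Proof.* See Appendix H.

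In the lower bound, noise presses the iterate against the sphere, and the restoring force also contracts a coordinate of low curvature. A larger batch weakens this force. Noise-induced motion along flat directions is known from work on implicit regularization [16]. Theorem 3 bounds how much cumulative error it can save on a convex problem.

## VI. Conclusions

We determined, up to absolute constants, how much a larger batch can increase the limiting error of SGD on a fixed smooth, strongly convex problem with additive noise. The factor is of order $\sqrt\kappa/m$ in general and is bounded for Gaussian noise, and the shape index interpolates sharply between these cases. For Gaussian noise, the worst factor for the cumulative error is of order $m$. Our examples are high-dimensional, and we have not determined the worst factor in fixed dimension. We also leave open whether the Gaussian factor $(1-\alpha L/2)^{-2}$ can be replaced by $1$.

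## Appendix A: Proof of Proposition 1

For a convex function with $L$-Lipschitz gradient, [17, Theorem 2.1.5] gives
$$F(z)\ge F(x)+\langle\nabla F(x),z-x\rangle+\frac1{2L}\|\nabla F(z)-\nabla F(x)\|^2.\tag{11}$$
In particular $\|\nabla F\|^2\le2LF$, so $\sqrt F$ is $\sqrt{L/2}$-Lipschitz.

Under Assumption 3, $T$ is $(1-\alpha\ell)$-Lipschitz. By coupling with common noise, the transition kernel is a $W_2$-contraction on laws with finite second moment. It therefore has a unique invariant law in that class. Let $x$ have this law, and put $g=\nabla F(x)$. Invariance of $\mathbb E\|x-x^*\|^2$ gives
$$\mathbb E\Big[\langle g,x-x^*\rangle-\frac\alpha2\|g\|^2\Big]=\frac{\alpha w}{2n}.$$
By (11) with $z=x^*$ and $\alpha\le1/L$, the integrand is at least $F(x)$. It is at most
$$\|g\|\,\|x-x^*\|\le\sqrt{2LF(x)}\sqrt{2F(x)/\ell}=2\sqrt\kappa\,F(x).$$
Thus $\mathbb EF(x)$ satisfies (3), and $\mathbb E\|x-x^*\|^2\le\alpha w/(n\ell)$.

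Now drive a stationary run and the run from $x_0$ with the same noise. Their distance contracts by $1-\alpha\ell$ per step. The Lipschitz bound on $\sqrt F$ and the triangle inequality in $L^2$ give (4) with $\mathcal E(\alpha,n)=\mathbb EF(x)$. ∎

## Appendix B: Proof of Proposition 2

**Two deterministic inequalities.** Let $g=\nabla F(x)$ and $g'=\nabla F(z)$. Young's inequality gives
$$\|g-g'\|^2\ge(1-\theta)\|g\|^2-(\theta^{-1}-1)\|g'\|^2.$$
Combining this with (11), $\alpha L=2(1-\theta)$ and $\|\nabla F\|^2\le2LF$, we get
$$\begin{aligned}\langle g,x-z\rangle-\frac\alpha2\|g\|^2&\ge F(x)-F(z)-(1-\theta)\frac{\|g\|^2}{2L}-(\theta^{-1}-1)\frac{\|g'\|^2}{2L}\\&\ge\theta F(x)-\theta^{-1}F(z).\end{aligned}$$
Therefore
$$\|T(x)-z\|^2\le\|x-z\|^2-2\alpha\big(\theta F(x)-\theta^{-1}F(z)\big).\tag{12}$$
Adding (11) to its version with $x$ and $z$ exchanged gives $\langle g-g',x-z\rangle\ge\|g-g'\|^2/L$. Hence
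$$\|T(x)-T(z)\|^2\le\|x-z\|^2-\frac{2\alpha\theta}L\|g-g'\|^2.\tag{13}$$

**Interpolating the small-batch run.** Let $\mathcal F_k$ be generated by the $\eta_j$ with $j<k$ and the $\eta_i'$ with $(i+1)m\le k$. Put $z_0=y_0$ and
$$z_{im+j}=\mathbb E[y_{i+1}\mid\mathcal F_{im+j}],\qquad1\le j\le m.$$
Then $z_{im}=y_i$, and Jensen's inequality gives
$$\mathbb EF(z_{im+j})\le\mathbb EF(y_{i+1}),\qquad1\le j\le m.\tag{14}$$
For $0\le j\le m$, define the martingale
$$M_{i,j}=\mathbb E[\eta_{im}+\dots+\eta_{im+m-1}-\eta_i'\mid\mathcal F_{im+j}],$$
and write $\zeta_{im+j}=M_{i,j+1}-M_{i,j}$ for $j<m$. Since $M_{i,0}=0$, (5) gives
$$\sum_{j=0}^{m-1}\mathbb E\|\zeta_{im+j}\|^2=\alpha^2\delta w/n.\tag{15}$$
The increments $\eta_k,\eta_{k+1},\dots$ are centered and independent of $\mathcal F_k$. Consequently,
$$x_{k+1}-z_{k+1}=\begin{cases}T(x_k)-T(z_k)+\zeta_k,&m\mid k,\\ T(x_k)-z_k+\zeta_k,&m\nmid k.\end{cases}$$

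**Summation.** Both $x_k$ and $z_k$ are $\mathcal F_k$-measurable, and $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. The cross terms with $\zeta_k$ therefore vanish when we take expected squared norms. Apply (13) when $m\mid k$ and (12) otherwise, and sum over $0\le k<mK$. Let $\Sigma$ denote the left side of (6). By (14), (15) and $x_0=z_0$,
$$0\le\mathbb E\|x_{mK}-z_{mK}\|^2\le-2\alpha\theta\,\Sigma+\frac{2\alpha(m-1)}\theta\,\mathcal C_K(\alpha,n)+\frac{K\alpha^2\delta w}n.$$
Dividing by $2\alpha\theta$ proves (6). ∎

## Appendix C: Proof of Proposition 3

Since $N\ge8m$,
$$\ell+\lambda\le\frac1{4mN}\le\frac{\mu_k}{4N}.\tag{16}$$
By (8), a gradient step of size $\alpha$ multiplies each coordinate by a number in
$$\big[\,1-\alpha(\ell+\lambda+h(x)),\;1-\alpha h(x)\,\big]\subset[0,1].\tag{17}$$

**Part 1.** Put $d=R\bar\mu/N$ and $\rho=R+d$. Suppose $\|x_k\|\le\rho$. The function $s\mapsto s-\frac{\alpha_k}2(s-R)_+$ is nondecreasing, so (17) gives
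$$\|x_{k+1}\|^2\le(\rho-\alpha_kd/2)^2+\alpha_k\nu\bar\mu\le\rho^2-\alpha_kdR+\alpha_k\nu\bar\mu=\rho^2.$$
By induction, $\|x_k\|\le\rho$ for all $k$. It follows that $h(x_k)\le d/(2R)=\bar\mu/(2N)$. Since $\rho^2\le1.01\nu N$,
$$F(x_k)-S(x_k)\le\ell\rho^2/2+d^2/4\le2\nu/N.$$

**Part 2.** By (16), (17) and Part 1,
$$\|x_{j+1}\|^2-\|x_j\|^2\ge\alpha_j\nu\mu_j-2\alpha_j\Big(\frac{\mu_j}{4N}+h(x_j)\Big)\rho^2.$$
The sum of the left sides over $k_0\le j<k$ is at most $\rho^2$. Divide by $2\rho^2$ and use $\nu/(2\rho^2)-1/(4N)\ge1/(5N)$.

**Part 3.** Part 2 gives $\sum_{j=k_0}^{k-1}\alpha_jh(x_j)\ge3/2$, so $\|x_j\|>R$ for some $j<k$. The function $s\mapsto(1-\alpha_j(\ell+\lambda))s-\frac{\alpha_j}2(s-R)_+$ is nondecreasing. Hence $\|x_j\|\ge R$ implies
$$\|x_{j+1}\|^2\ge\Big(1-\frac{\alpha_j\mu_j}{4N}\Big)^2R^2+\alpha_j\nu\mu_j\ge R^2.$$
Iterating gives $\|x_k\|\ge R$. ∎

## Appendix D: Proof of Proposition 4

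**Admissibility.** We have $\partial_i\psi=2\operatorname{clip}(x_i)$, where clip is the projection onto $[-1/2,1/2]$. Thus $\psi$ is convex, its gradient is $2$-Lipschitz, and $\|\nabla\psi\|^2\le4\psi$.

The function $q(s)=(\sqrt s-r)_+^2$ has derivative $q'(s)=(1-r/\sqrt s)_+\in[0,1]$, so it is convex and nondecreasing. Therefore $S=\frac\lambda2q(\psi)$ is convex, and $\partial_iS=\lambda q'(\psi)\operatorname{clip}(x_i)$ has the required form.

The gradient of $S$ is locally Lipschitz and vanishes where $\psi\le r^2$. Where $\psi>r^2$, the second derivative of $S$ along any unit-speed line is almost everywhere at most
$$\frac\lambda2\Big[2\Big(1-\frac r{\sqrt\psi}\Big)+\frac r{2\psi^{3/2}}\cdot4\psi\Big]=\lambda.$$
Together with convexity, this shows that $\nabla S$ is $\lambda$-Lipschitz.

**Reduction to an orthogonal trajectory.** Let $\Omega$ be the event that no coordinate is drawn twice in iterations $0,\dots,k-1$. Its complement has probability at most $(\sum_{j<k}n_j)^2/p$. Also $\|x_k\|\le k\nu$ always, so $0\le F(x_k)\le k^2\nu^2/2$. It is therefore enough to prove both bounds on $\Omega$.

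By (8), a coordinate remains zero until it is drawn. On $\Omega$, iteration $j$ creates $n_j$ new entries of magnitude $\mu_j$, whose squares sum to $\alpha_j\nu\mu_j$. The run is thus an orthogonal trajectory, and Proposition 3 applies with $\bar\mu=2$.

**Part 1.** We show that $\psi(x_k)\le r^2$. If $\sum_{j<k}\alpha_j\le N/8$, then
$$\psi(x_k)\le\|x_k\|^2\le2\nu N/8=R^2/4\le r^2.$$
Otherwise, let $j_0$ be the largest index with $\sum_{j=j_0}^{k-1}\alpha_j>N/8$. An entry created in an iteration $j\ge j_0$ subsequently undergoes gradient steps of total size at most $N/8$. Along the run, $\ell+\lambda+h\le2/N$. By (17), the entry keeps at least $3/4$ of its magnitude. Since $\mu_j\ge1$, its magnitude exceeds $1/2$ by at least $\mu_j/4$. Hence
$$\|x_k\|^2-\psi(x_k)\ge\frac1{16}\sum_{j=j_0}^{k-1}\alpha_j\nu\mu_j\ge\frac{R^2}{128}.$$
As $N\ge2000$,
$$\psi(x_k)\le\Big[\Big(1+\frac2N\Big)^2-\frac1{128}\Big]R^2\le\Big(1-\frac1{256}\Big)R^2\le r^2.$$
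Thus $S(x_k)=0$, and Proposition 3 gives $F(x_k)\le2\nu/N$.

**Part 2.** Proposition 3 gives $\sum_{j=k_0}^{k-1}\alpha_jh(x_j)\ge3/2$ and $\|x_k\|\ge R$. By (17), entries created before iteration $k_0$ now have magnitude at most $2e^{-3/2}<1/2$. Later entries had magnitude at most $1/2$ when created. Therefore $\psi(x_k)=\|x_k\|^2\ge R^2$, and
$$F(x_k)\ge S(x_k)\ge\frac\lambda2(R-r)^2=2^{-22}\frac\nu m.\qquad∎$$

## Appendix E: Proof of Theorem 1

The upper bound follows from (3). For the lower bound, use the problem of Proposition 4 with $\nu=n/\alpha$. The pair $(\alpha,n)$ has level $1$, and $(\alpha',n')$ has level $1/m$. Since $x_0=x^*$ and $w=\nu^2$, the convergence in (4) is uniform in $p$. Applying the two parts of Proposition 4 with $k_0=k$ and $k_0=0$, respectively, and letting $k\to\infty$ gives
$$\limsup_{p\to\infty}\mathcal E(\alpha,n)\le\frac{2\nu}N,\qquad\liminf_{p\to\infty}\mathcal E(\alpha',n')\ge2^{-22}\frac\nu m.\tag{18}$$
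For large $p$, the ratio is at least $2^{-24}N/m$.

At step-size $\alpha$, each of the finitely many batch-sizes in $[2n,mn]$ has its level in $[1/m,1/2]$. One sufficiently large $p$ therefore gives the same bound for all of them. Taking $m=2^{-25}N$ for large $N$ proves the claim made after the theorem. ∎

## Appendix F: Proof of Corollary 1

Use the problem of Proposition 4 with $m=2$ and $\nu=2n_0$. The batch-sizes $n_0,2n_0,4n_0$ have levels $2,1,1/2$.

Put $Q=w/(2n_0\ell)$ and $D=2Q$. Append a noise-free coordinate $u$ with cost $u^2/2$, started at $\sqrt{2D}$. The initial sub-optimality is then exactly $D$. Since $\alpha=1$, this coordinate is zero after one step, and it does not affect the others.

Let $k_j$ be the last $k$ with $(1-1/\kappa)^kD\ge2^{-j}Q$. By (10), stage $t$ ends at $k_t$ for the prior variant and at $k_{2t}$ for the post variant. Up to iteration $k_2$, the post variant uses only levels $2$ and $1$. The prior variant uses these levels until $k_1$, and then level $1/2$ for
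$$k_2-k_1\ge(\kappa-1)\log2-1\ge20N$$
iterations. By Proposition 4, for large $p$ the ratio of their errors at iteration $k_2$ is at least $2^{-25}N$. ∎

## Appendix G: Proof of Theorem 2

**Upper bound.** Drop the gradient terms in (6), divide by $(m-1)K$, and let $K\to\infty$. This gives
$$\mathcal E(\alpha,mn)\le\frac{\mathcal E(\alpha,n)}{\theta^2}+\frac{\alpha\delta w}{2\theta(m-1)n}.$$
By (3), $\alpha w/n\le4\sqrt\kappa\,\mathcal E(\alpha,n)$. The claim follows from $\theta\ge1/2$ and $m-1\ge m/2$.

**Gaussian noise in high dimension.** Write $x=(u,v)\in\mathbb R\times\mathbb R^p$. Take $S=0$ or $S=\lambda u^2/2$ in (7); both are admissible. Let $\xi=(0,G)$ with $G\sim\mathcal N(0,\nu^2I/p)$, and start from $(u_0,0)$ with $|u_0|\le R$. Consider constant parameters with level $\mu$.

We claim that, for fixed $k$, $\mathbb EF(x_k)$ converges as $p\to\infty$ to the value of $F$ on an orthogonal trajectory of level $\mu$ with no noise in $u$. Indeed, with $a_k=1-\alpha(\ell+h(x_k))$ and $\eta_k$ the noise in $v$,
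$$\|v_{k+1}\|^2=a_k^2\|v_k\|^2+2a_k\langle v_k,\eta_k\rangle+\|\eta_k\|^2.$$
The bound $\|x_k\|\le R+\sum_{j<k}\|\eta_j\|$ shows that $\mathbb E\|x_k\|^4$ is bounded uniformly in $p$. Hence
$$\mathbb E\langle v_k,\eta_k\rangle^2=\frac{\alpha\nu\mu}p\,\mathbb E\|v_k\|^2\to0.$$
Also $\|\eta_k\|^2\to\alpha\nu\mu$ in probability.

The quantities $a_k$, $u_{k+1}$ and $F(x_k)$ are continuous functions of $(u_k,\|v_k\|)$. By induction, this pair converges in probability to its value on the trajectory that adds $\sqrt{\alpha\nu\mu}$ to a fresh coordinate of $v$ at every step. The fourth moment bound makes $F(x_k)$ uniformly integrable, which proves the claim.

**Lower bound.** Take $S=0$, $u_0=0$ and $\nu=n/\alpha$. By Proposition 3, the limiting trajectory of level $1$ has cost at most $2\nu/N$. That of level $1/m$ eventually has cost at least $\ell R^2/2=\nu/(2N)$. By (4), for large $p$ this Gaussian problem satisfies
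$$\mathcal E(\alpha,n)\le3\nu/N,\qquad\mathcal E(\alpha,mn)\ge\nu/(3N).$$
By (18), the problem of Proposition 4 in large dimension satisfies
$$\mathcal E(\alpha,n)\le3\nu/N,\qquad\mathcal E(\alpha,mn)\ge2^{-23}\nu/m.$$

Put $t^2=\delta_0/2\le1$. Rescale the second problem to have cost $t^2F(x/t)$ and noise $t\xi$, omitting it if $t=0$. This preserves $L$ and $\ell$, and multiplies its errors and noise variance by $t^2$.

Take the direct sum of the two problems, with independent noises. In (2), couple the Gaussian parts identically and the other parts independently. This gives $\delta\le2t^2/(1+t^2)\le\delta_0$. The errors add, so
$$\frac{\mathcal E(\alpha,mn)}{\mathcal E(\alpha,n)}\ge\frac{\nu/(3N)+2^{-23}t^2\nu/m}{6\nu/N}\ge2^{-27}\Big(1+\frac{\delta_0N}m\Big).\qquad∎$$

## Appendix H: Proof of Theorem 3

**Upper bound.** Here $\delta=0$. It remains to bound the terms with $m\mid k$, which are missing from (6). Convexity gives $F(x)\le F(T(x))+\alpha\|\nabla F(x)\|^2$, and Jensen's inequality gives $\mathbb EF(T(x_k))\le\mathbb EF(x_{k+1})$. Using $\alpha\le1/L$ and $\|\nabla F\|^2\le2LF$, we obtain, for $1\le i<K$,
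$$\mathbb EF(x_{im})\le\mathbb EF(x_{im+1})+\frac2L\,\mathbb E\|\nabla F(x_{im})-\nabla F(y_i)\|^2+4\,\mathbb EF(y_i).$$
Each index $im+1$ occurs in the first sum of (6). With $\Sigma$ denoting the left side of (6),
$$\mathcal C_{mK-1}(\alpha,mn)\le2\Sigma+4\,\mathcal C_K(\alpha,n)\le\big(8(m-1)+4\big)\,\mathcal C_K(\alpha,n).$$
Since $K\le mK-1$, both stated inequalities follow.

**Lower bound.** Use the Gaussian problem of Appendix G with
$$S=\lambda u^2/2,\qquad u_0=R,\qquad\nu=n/\alpha,\qquad N=2000m^2,\qquad K=\lceil mN/\alpha\rceil.$$
By the claim proved there, it suffices to compare the orthogonal trajectories of levels $1/m$ and $1$. Note that $\lambda R^2/2=\nu/(16m)$ and $K\le2mN/\alpha$.

At level $1/m$, (16) and Part 1 of Proposition 3 give $\ell+\lambda+h\le1/(mN)$. Therefore
$$u_k\ge R\Big(1-\frac\alpha{mN}\Big)^k\ge e^{-4}R\qquad(k\le K).$$
The cumulative cost is thus at least $e^{-8}\nu N/(16\alpha)$.

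At level $1$, (17) and Part 2 of Proposition 3 give $0\le u_k\le R\exp\big(\frac12-\frac{\alpha k}{5N}\big)$. Hence
$$\sum_{k\ge1}S(x_k)\le\frac\nu{16m}\cdot\frac{5eN}{2\alpha}\le\frac{\nu N}{2m\alpha}.$$
By Part 1, the remaining terms of $F$ contribute at most
$$\frac{2K\nu}N\le\frac{4m\nu}\alpha\le\frac{\nu N}{2m\alpha}.$$
The ratio of the two cumulative costs is therefore at least $e^{-8}m/16$. For large $p$, the Gaussian problem attains at least half of this ratio. ∎
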